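# Tight Bounds for Logistic Regression with Predetermined Stepsizes in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent (GD) for logistic regression on $n$ points that are separable with margin $\gamma$. In two dimensions, a large constant stepsize reaches loss $\epsilon$ in a number of iterations that does not depend on $\epsilon$. In higher dimensions, the known guarantees of this kind use stepsizes that depend on the data, and they allow the loss to oscillate. We show that neither is needed. For every $\kappa>0$, a schedule fixed in advance reaches any accuracy in $\widetilde{\mathcal O}(\gamma^{-3-\kappa})$ iterations, on every dataset in every dimension, and never increases the loss. Only its last stepsize depends on $\epsilon$. The exponent $3$ is optimal: every schedule that guarantees descent needs $\widetilde\Omega(\gamma^{-3})$ iterations, even for three points in the plane. Unstable GD needs only $\widetilde{\mathcal O}(\gamma^{-2})$ iterations there, so guaranteeing descent costs a factor of $\gamma^{-1\pm o(1)}$. Finally, on every dataset, constant stepsizes at all but $2n^2$ widely separated scales become stable within $\mathcal O(n/\gamma^2)$ iterations.

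## 1 Introduction

GD often trains models well while the loss oscillates (Cohen et al., 2021). Separable logistic regression is a basic problem on which such behavior provably accompanies acceleration (Wu et al., 2024). We ask how much of this acceleration is available to stepsizes chosen in advance, and how much of it requires the oscillation.

After absorbing the labels into the data, the objective and the algorithm are
$$F(w)=\frac1n\sum_{i=1}^n\ell(\langle w,x_i\rangle),\qquad \ell(a)=\log(1+e^{-a}),\qquad w_{t+1}=w_t-\eta_t\nabla F(w_t).$$

**Assumption 1.1.** The data satisfy $\|x_i\|\le1$ and $\gamma_*:=\max_{\|w\|=1}\min_i\langle w,x_i\rangle\ge\gamma>0$. The initialization satisfies $\|w_0\|\le1$.

Let $w_*$ be the maximizer, and let $\mathcal D(n,\gamma)$ contain all such datasets with at most $n$ points, in any dimension. A *schedule* is a list of positive stepsizes $\eta_0,\dots,\eta_{T-1}$ that may depend on $n,\gamma,\epsilon$ but not on the data. It is a *descent schedule* for a class of datasets if $F(w_t)$ is nonincreasing for every dataset in the class and every $\|w_0\|\le1$.

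Crawshaw and Liu (2026) proved that when $d=2$ and $w_0=0$, a constant schedule reaches any accuracy in $\widetilde{\mathcal O}(n/\gamma+1/\gamma^2)$ iterations. They conjectured that the underlying transition time bound holds in every dimension. Wen et al. (2026) and Musat and Boumal (2026) disproved this. That leaves two questions. Does any schedule have complexity independent of both $\epsilon$ and $d$? Is instability necessary for the two-dimensional rate? We answer yes to both.

| Stepsizes | Iterations to reach loss $\epsilon$ | Predetermined | Descent |
|---|---|---|---|
| Constant, $d=2$ (Crawshaw and Liu, 2026) | $\widetilde{\mathcal O}(n/\gamma+1/\gamma^2)$ | yes | no |
| Constant (Wen et al., 2026) | $\mathcal O_{n,\gamma}(\log^{\min(n,d)-2}(1/\epsilon))$ | yes | no |
| Constant (Musat and Boumal, 2026) | $\mathcal O(n/\gamma^2)$ | no | no |
| Adaptive (Zhang et al., 2025) | $\mathcal O(1/\gamma^2)$ | no | no |
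| Increasing (Kale et al., 2026) | $\mathcal O_\gamma(\log^3(1/\epsilon))$ | yes | yes |
| **Theorem 2.1** | $\widetilde{\mathcal O}(\gamma^{-3-\kappa})$ | yes | yes |
| **Theorem 3.1**, for $\epsilon<e^{-1/\gamma^2}$ | $\widetilde\Omega(\gamma^{-3})$ | yes | yes |
| **Theorem 4.1** | $\mathcal O(n/\gamma^2)$ | yes, random | no |

**Notation.** Tildes hide factors polylogarithmic in $n$ and $1/\gamma$, never in $1/\epsilon$. The symbols $\mathcal O,\lesssim,\asymp$ and the positive constants $c,C$ may depend on $\kappa$ in the upper bound and are otherwise universal. We write $H_t=\sum_{r<t}\eta_r$ and $p(a)=-\ell'(a)=1/(1+e^a)$. We often use $\ell''\le p\le\ell\le e^{-a}$. The logarithms of these four functions are $1$-Lipschitz, and the functions agree within a factor $4$ for $a\ge0$.

### 1.1 Technical Overview

**Our Upper Bound.** If $-\nabla F$ classifies every point correctly, one long step makes the loss arbitrarily small. This holds once the normalized negative gradient is within $\gamma^2/2$ of $\gamma_*w_*$. Getting there takes normalized steps of total size about $\gamma^{-4}$. Near the end of this process, the normalized Hessian hardly changes over steps of total size $\gamma^{-2}$. Chebyshev stepsizes can cover such a stretch in about $\gamma^{-1}$ iterations, which suggests $\gamma^{-3}$ iterations overall.

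There are two obstacles. Chebyshev steps amplify errors caused by the changing Hessian, so we nest them recursively. Also, a schedule cannot observe the normalizing factor, so we grow the stepsizes at a rate that makes GD normalize itself.

**Our Lower Bound.** Both limits are real. Until the normalized steps add up to about $\gamma^{-4}$, a three-point dataset can steer the trajectory so that any step much longer than $\gamma^{-2}$ increases the loss. Under this cap, a two-point dataset forces the average step to be at most about $\gamma^{-1}$.

### 1.2 Related Work

**Logistic Regression.** Wu et al. (2024) obtained a $\widetilde{\mathcal O}(1/T^2)$ rate with a large constant stepsize, and showed that monotone runs with a constant stepsize cannot accelerate. Our lower bound covers every descent schedule. Gong and Li (2026) and Wen et al. (2026) bounded the transition time polylogarithmically in the stepsize. Musat and Boumal (2026) built on the perceptron limit of Tyurin (2025) to remove the dependence on $\epsilon$ above a data-dependent stepsize threshold. Theorem 4.1 adds a counting argument to their approach.

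Our first stage follows the increasing schedule of Kale et al. (2026). Our measure of gradient alignment is the dual objective of Ji and Telgarsky (2021), and Lemma 2.2 is a form of their mirror descent inequality.

**Large Stepsizes in Convex Optimization.** Chebyshev stepsizes go back to Young (1953). Stable orderings were studied by Lebedev and Finogenov (1971) and Agarwal et al. (2021), and Liu et al. (2026) use them adaptively beyond quadratics. Nesting short damping steps inside longer ones also appears in the telescopic integrators of Gear and Kevrekidis (2003). For general smooth convex functions, see Altschuler and Parrilo (2023) for acceleration by stepsizes and Ma and Chen (2026) for a lower bound.

## 2 Upper Bounding the Iteration Complexity

### 2.1 Statement of Results

**Theorem 2.1.** *For every $\kappa>0$, $n\ge2$, $\gamma\in(0,1]$ and $\epsilon\in(0,1)$, there is a descent schedule for $\mathcal D(n,\gamma)$ of length*
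$$T\le C_\kappa\left(\gamma^{-3-\kappa}\log n+\gamma^{-2}\log^3n\right)$$
*such that $F(w_T)\le\epsilon$ for every dataset in $\mathcal D(n,\gamma)$ and every $\|w_0\|\le1$. Only the last stepsize depends on $\epsilon$, and it is proportional to $\log(1/\epsilon)$.*

It suffices to prove the bound with $27\kappa$ in place of $\kappa$, for $\kappa\le1/100$. Decreasing $\gamma$ enlarges $\mathcal D(n,\gamma)$, so we may assume that $\gamma$ is sufficiently small in terms of $\kappa$.

### 2.2 The Schedule

Fix a large constant $R$ such that $m=\lceil3\sqrt R\log R\rceil$ satisfies $2(m+1)\le R^{1/2+\kappa}$ and $R^\kappa\ge4$. Let $\nu_1,\dots,\nu_m$ be the Chebyshev nodes of $[1/R,1]$, in any order. Define *blocks* by letting $B_0$ be the empty list and
$$B_j=\left(B_{j-1},\ R^{j-1}/\nu_1,\ B_{j-1},\ \dots,\ R^{j-1}/\nu_m,\ B_{j-1}\right).$$
Put
$$L=20\log(n/\gamma),\qquad D=\gamma^{-2\kappa},\qquad N=\lceil LD^{12}/\gamma^2\rceil,$$
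and let $J$ be the largest integer with $R^J\le\gamma^{-2}D^{-3}$.

**Stage 1** uses $\eta_t=(1+\gamma^2H_t)/(10L^2)$ until $1+\gamma^2H_t\ge e^L$. We then restart the clock and use
$$\eta_t=h_t\Gamma_t,\qquad\Gamma_t=\exp\Big(\frac{\gamma^2}8\sum_{r<t}h_r\Big),$$
with the following values of $h_t$.

- **Stage 2:** $N$ steps with $h_t=1$.
- **Stage 3:** phases $j=1,\dots,J$, where phase $j$ consists of $N$ copies of $B_j$.
- **Stage 4:** one step with $h_t=64\gamma^{-2}\log(1/\epsilon)$.

### 2.3 Proof of Theorem 2.1

**Notation.** The vector $g_*=\gamma_*w_*$ is the minimum-norm point of the convex hull of the data. Define
$$b_i=\langle x_i-g_*,g_*\rangle\in[0,\gamma_*],\qquad c_i(w)=\langle w,x_i-g_*\rangle,\qquad\psi=\log\sum_ie^{-c_i}.$$
Some convex combination of the $c_i$ vanishes, so $\psi\ge0$. Let $q_i=e^{-c_i-\psi}$ and $u=\sum_iq_ix_i$. We measure alignment by
$$E=\tfrac12(\|u\|^2-\gamma_*^2)=\tfrac12\|u-g_*\|^2+\sum_iq_ib_i.$$

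Let $Z(w)\ge F(w)$ be the average of $e^{-\langle w,x_i\rangle}$, and let $v=-\nabla F/Z$. Since $p(a)=e^{-a}(1-p(a))$, we have $\|v-u\|\le nZ$. Also $\nabla\log Z=-u$ and $\nabla\psi=g_*-u$. Both functions have Hessian $\mathrm{Cov}_q(x)\preceq I$.

A subscript $t$ denotes evaluation at $w_t$. After Stage 1, put
$$\theta_t=\Gamma_tZ_t,\qquad s_t=h_t\theta_t,\qquad\rho=\gamma^2/\gamma_*^2,$$
so that $w_{t+1}=w_t+s_tv_t$.

**Lemma 2.2.** *If $w'=w+\sigma z$ with $\sigma>0$, then*
$$\sigma E(w')\le\psi(w)-\psi(w')+\tfrac\sigma2\|z-u(w')\|^2.$$

*Proof.* Convexity gives $\psi(w)-\psi(w')\ge\sigma\langle u(w')-g_*,z\rangle$. This inner product equals $E(w')+\frac12\|z-g_*\|^2-\frac12\|z-u(w')\|^2$. ∎

The next three lemmas are proved in Appendix A. The first says that a block tolerates small relative changes of the Hessian, even when the matrices do not commute.

**Lemma 2.3.** *Let $j\ge1$, $S=R^j$ and $B_j=(h_0,\dots,h_{k-1})$. Then $k\le S^{1/2+\kappa}$, $1\le h_t\le S$ and $\sum_th_t\asymp S$.*

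*Suppose that $0\preceq A\preceq I$ and $(1-\delta)A\preceq A_t\preceq(1+\delta)A$, where $\delta\le cS^{-\kappa}$ for a sufficiently small $c$. Let $g_{t+1}=(I-h_tA_t)g_t$ and $Q=\langle g_0,\min(I,SA)g_0\rangle$, with the minimum taken on eigenvalues. Then:*

1. *$\|g_0\|^2-\|g_k\|^2\gtrsim Q$ and $\|g_k-g_0\|\lesssim\sqrt Q$.*
2. *$\max_t\|g_t-g_0\|\lesssim S^{1/2+\kappa}\sqrt Q$ and $\sum_th_t\|g_t-g_0\|\lesssim S^{1+\kappa}\sqrt Q$.*
3. *Every product of consecutive matrices $I-h_tA_t$ has norm at most $(2S)^{2mj}$.*

**Lemma 2.4.** *Stage 1 has $\mathcal O(L^3/\gamma^2)$ steps, and $F$ does not increase during Stages 1 and 2. At the end of Stage 2, we have $\psi\lesssim L$, $E\lesssim\gamma_*^2D^{-12}$, and*
$$\theta\in[\rho/32,\rho/2],\qquad nZ\le e^{-DL}.\tag{1}$$

Let $\xi=e^{-DL/4}$, and note that $N\xi\le\gamma^{20}$.

**Lemma 2.5.** *Consider a block in phase $j$, with $S=R^j$. Suppose that at its start (1) holds and*
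$$E\le\frac{\gamma_*^2}{D^{11}S},\qquad c_i\ge DL\ \text{ whenever }\rho Sb_i>D^{-3}.\tag{2}$$
*Then $F$ does not increase during the block, and (1) persists. With $\sigma=\sum_ts_t\asymp\rho S$, the final values satisfy*
$$E'\le E+\xi,\qquad c_i'\ge c_i+\sigma b_i-CD^{-6},\tag{3}$$
$$\sigma E'\le\psi-\psi'+C\rho SD^2(E-E'+\xi).\tag{4}$$

*Proof of Theorem 2.1.* We show by induction that each phase starts with (1) and (2), and with $E$ at most half its bound in (2). For phase 1 this follows from Lemma 2.4, because $\rho Rb_i\le R\gamma\le D^{-3}$ for every $i$.

By (3), the conditions persist for all $N$ blocks of a phase. Summing (4) shows that $\psi$ rises by at most $\mathcal O(\gamma^2)$ over the phase. Hence $\psi\lesssim L$ at the start of every phase. The same sum gives $\rho SN(E_{\rm end}-N\xi)\lesssim L$, so
$$E_{\rm end}\lesssim\frac{\gamma_*^2}{D^{12}S}.\tag{5}$$
Since $D$ is large, this is the bound on $E$ needed for the next phase.

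If $\rho RSb_i>D^{-3}$, then (3) shows that each block raises $c_i$ by at least $cD^{-3}$. At the start of the phase, $c_i\ge-\psi\ge-CL$. So $c_i\ge DL$ at its end, which completes the induction.

Since $R^J\asymp\gamma^{-2}D^{-3}$, (1) and (5) give $\|v-g_*\|\le\gamma_*^2/2$ after Stage 3. Thus $\langle v,x_i\rangle\ge\gamma_*^2/2$ for every $i$. All margins are already positive by (1). The final step raises each of them by at least
$$\frac{64\log(1/\epsilon)}{\gamma^2}\cdot\frac\rho{32}\cdot\frac{\gamma_*^2}2=\log(1/\epsilon).$$
It therefore decreases $F$ to at most $\epsilon$. The total length is $\mathcal O(L^3/\gamma^2+ND/\gamma)=\mathcal O(L^3\gamma^{-2}+L\gamma^{-3-26\kappa})$. ∎

## 3 Lower Bounding the Iteration Complexity

**Theorem 3.1.** *Let $\gamma$ be sufficiently small. Consider any descent schedule for the planar datasets in $\mathcal D(3,\gamma)$ with $T\le\gamma^{-3}/\log^{25}(1/\gamma)$. On the dataset $\{(\gamma,0)\}$ with $w_0=0$, it has $F(w_T)\ge e^{-1/\gamma^2}$.*

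Consequently, for $3\le n\le\mathrm{poly}(1/\gamma)$ and $\epsilon<e^{-1/\gamma^2}$, the shortest descent schedule that guarantees loss $\epsilon$ has length $\gamma^{-3\pm o(1)}$ in every dimension $d\ge2$. For three planar points and $w_0=0$, the unstable schedule of Crawshaw and Liu (2026) takes $\mathcal O(\gamma^{-2}\log(1/\gamma))$ steps. No descent schedule comes within a factor $\gamma^{-1+o(1)}$ of that rate.

The one-point dataset serves as a clock, and the other datasets restrict how fast it can run. Its margin obeys
$$y_0=0,\qquad y_{t+1}=y_t+\gamma^2s_t,\qquad s_t:=\eta_tp(y_t).$$
In this section and Appendix B, we use this definition of $s_t$ and put
$$\tau_t=\sum_{r<t}s_r,\qquad\Lambda=\log(1/\gamma),\qquad S=\gamma^{-2}\Lambda^{-12},\qquad\tau_*=S^2\Lambda^{-4}.$$
The following lemmas hold for every descent schedule as in the theorem, and are proved in Appendix B.

**Lemma 3.2 (Longest Step).** *If $\tau_t\le\tau_*$, then $s_t\le S$.*

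**Lemma 3.3 (Average Step).** *If $t\le\gamma^{-3}$, $\tau_t\ge\tau_*$, and $s_r\le S$ for all $r<t$, then $t\gtrsim\tau_t/(\Lambda^2\sqrt S)$.*

*Proof of Theorem 3.1.* Suppose that $\tau_T>\tau_*$, and take the first $t$ with $\tau_t>\tau_*$. The lemmas give $t\gtrsim S^{3/2}\Lambda^{-6}=\gamma^{-3}\Lambda^{-24}$, which contradicts the bound on $T$. Hence $y_T\le\gamma^2\tau_*=\gamma^{-2}\Lambda^{-28}$, and $F(w_T)\ge e^{-y_T}/4\ge e^{-1/\gamma^2}$. ∎

The proof needs descent only for $\|w_0\|\le\gamma^{29}$. It does not cover schedules whose descent guarantee holds solely at $w_0=0$.

## 4 Constant Stepsizes in Higher Dimensions

The unstable side of this separation extends to every dimension if we randomize the stepsize. The counterexamples of Wen et al. (2026) depend on the stepsize, and we show that one dataset can obstruct only a few scales.

**Theorem 4.1.** *Let $n\ge2$ and $T=\lfloor8n/\gamma^2\rfloor+1$. Fix stepsizes with $\eta^{(1)}\ge T^6$ and $\eta^{(k+1)}\ge(\eta^{(k)})^{4T}$. For every $n$-point dataset and initialization satisfying Assumption 1.1, all but at most $2n^2$ of these constant stepsizes $\eta$ give*
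$$F(w_t)\le e^{2-\sqrt\eta}\le\frac1{8\eta}\qquad\text{for all }t\ge T.$$

If also $\eta^{(1)}\ge(2+\log(1/\epsilon))^2$, a uniform choice among the first $\lceil2n^2/\delta\rceil$ stepsizes therefore reaches loss $\epsilon$ by time $T$ with probability at least $1-\delta$.

*Proof.* Put $\pi_j=p(\langle w_0,x_j\rangle)\ge1/4$. Let $\mathcal Z$ consist of the vectors $\frac1n\sum_j(k_j+k_j'\pi_j)x_j$ with $k_j,k_j'\in\{0,\dots,T\}$. Call $\eta$ *resonant for $i$* if
$$\eta^{-T-2}<|\langle z,x_i\rangle|<\eta^{-1/2}\quad\text{for some }z\in\mathcal Z.$$

Suppose that $2n+1$ listed stepsizes are resonant for the same $i$. By Cramer's rule, the corresponding vectors $(k,k')$ satisfy a nontrivial integer relation with coefficients at most $(2nT)^{2n}$ in absolute value. The numbers $\langle z,x_i\rangle$ satisfy the same relation. For the smallest stepsize $\eta$ with a nonzero coefficient, this gives $\eta^{-T-2}<2n(2nT)^{2n}\eta^{-2T}$. That is false, since $\eta\ge2nT$ and $T\ge8n$. So at most $2n^2$ stepsizes are resonant for some $i$.

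Take any other $\eta$. Define $z_0=0$ and $z_{t+1}=z_t+\frac1n\sum_i\pi_{t,i}x_i$. Here $\pi_{t,i}=\pi_i$ if $|\langle z_t,x_i\rangle|\le\eta^{-T-2}$, and otherwise $\pi_{t,i}=\mathbf 1\{\langle z_t,x_i\rangle<0\}$. Then $z_t\in\mathcal Z$ for $t\le T$. Since $e^{1-\sqrt\eta}\le\eta^{-T-1}$, the error $\Delta_t=\|w_t-w_0-\eta z_t\|$ satisfies
$$\Delta_{t+1}\le(1+\eta/4)\Delta_t+\eta^{-T}.$$
Hence $\Delta_t\le\eta^{t-T}\le1$ for $t\le T$.

We finish with the perceptron argument of Novikoff (1962). Let $P_t=\frac1n\sum_i\pi_{t,i}$. Each step raises $\|z_t\|^2$ by at most $2P_t$ and $\langle z_t,w_*\rangle$ by at least $\gamma P_t$. Thus $\sum_{t<T}P_t\le2/\gamma^2$. Every nonzero $P_t$ is at least $1/(4n)$, so $P_t=0$ for some $t<T$. At that time every margin of $w_t$ is at least $\sqrt\eta-2$. By Lemma C.1, the loss never increases afterward. ∎

Like earlier $\epsilon$-independent guarantees, our bounds count iterations in exact arithmetic and use very large stepsizes. For large $n$, it remains open whether a schedule without a descent guarantee can attain $\widetilde{\mathcal O}(\gamma^{-2})$.

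## A Deferred Proofs from Section 2

### Proof of Lemma 2.3

The recursion gives $k=(m+1)^j-1$, $1\le h_t\le R^j$ and $R^{j-1}\le\sum_th_t\le2mR^j$.

**Step 1: Fixed curvature.** Let $P_j(\mu)=\prod_{h\in B_j}(1-h\mu)$. All factors lie in $[0,1]$ when $\mu\le R^{-j}$. We claim that
$$|P_j(\mu)|\le R^{-3}(R^j\mu)^{-2}\qquad\text{for }R^{-j}\le\mu\le1.\tag{6}$$
For $\mu\le R^{1-j}$, this follows from the Chebyshev bound $|\prod_i(1-x/\nu_i)|\le2e^{-2m/\sqrt R}\le R^{-5}$ on $[1/R,1]$.

Otherwise, let $x=R^{j-1}\mu>1$. Each *main step* $h=R^{j-1}/\nu_i$ has $|1-h\mu|\le Rx$. By induction $|P_{j-1}|\le R^{-3}x^{-2}$, so $|(1-h\mu)P_{j-1}|\le R^{-2}$. Multiplying $m$ such pairs and one more $P_{j-1}$ proves (6).

**Step 2: Changing curvature.** Put $M=R^{m+1}$ and
$$\omega_j(\mu)=\begin{cases}(R^j\mu)^{1/2},&\mu\le R^{-j},\\ M(R^j\mu)^{-1/2},&\mu>R^{-j}.\end{cases}$$
We show by induction that the matrix product over $B_j$ equals
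$$P_j(A)+\omega_j(A)X\omega_j(A)\qquad\text{with }\|X\|\le\varepsilon_j:=(4^j-1)m\delta.\tag{7}$$
This is trivial for $j=0$. Since $4^j\le S^\kappa$, we can make all $\varepsilon_j$ as small as needed by choosing $c$.

The block has $2m+1$ *slots*, alternately sub-blocks and main steps. Each slot contributes a nominal factor, $P_{j-1}(A)$ or $I-hA$, plus an error $\chi(A)X\chi(A)$. For a sub-block, $\chi=\omega_{j-1}$ and $\|X\|\le\varepsilon_{j-1}$. For a main step, $\chi=\sqrt{h\mu}$ and $\|X\|\le\delta$.

Let $\pi$ be the product of all nominal factors on one side of a slot. Then
$$|\pi|\chi\le\begin{cases}R^{1/2}\omega_j&\text{for a sub-block with no slot on that side},\\ R^{-1/2}\omega_j&\text{for any other sub-block},\\ \omega_j&\text{for a main step}.\end{cases}\tag{8}$$
If instead $\pi$ is the product strictly between two slots with weights $\chi,\chi'$, then
$$\chi|\pi|\chi'\le M^2R.\tag{9}$$
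Both estimates follow by considering three ranges.

- If $\mu\le R^{-j}$, then $|\pi|\le1$, $\omega_{j-1}=R^{-1/2}\omega_j$ and $\sqrt{h\mu}\le\omega_j\le1$.
- If $R^{-j}<\mu\le R^{1-j}$, then $|\pi|\le R^m$, $\omega_{j-1}\le1$, $\sqrt{h\mu}\le\sqrt R$ and $\omega_j\ge R^{m+1/2}$.
- If $x=R^{j-1}\mu>1$, then $\omega_{j-1}=Mx^{-1/2}=\sqrt R\,\omega_j$ and $\sqrt{h\mu}\le\sqrt{Rx}$. Adjacent nominal factors have product at most $R^{-2}$ in absolute value. An unpaired sub-block contributes at most $R^{-3}x^{-2}$. An unpaired main step contributes at most $Rx$, and occurs only in (9) between two sub-blocks.

Now expand the product over the slots, and write each term containing an error as $\omega_j(A)X\omega_j(A)$. By (8), the terms with exactly one error contribute at most $(2+m/R)\varepsilon_{j-1}+m\delta$ to $\|X\|$. By (8) and (9), the others contribute $\mathcal O((\varepsilon_{j-1}+\delta)^2)$. For $j\ge2$, the total is at most $4\varepsilon_{j-1}+3m\delta=\varepsilon_j$ because $m/R\le1$; the same bound holds for $j=1$ with $\varepsilon_0=0$. This proves (7).

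By (6) and $\sum_th_t\asymp S$, we have $1-P_j^2\gtrsim\min(1,S\mu)$ and $|1-P_j|\lesssim\min(1,S\mu)$. Also $\omega_j^2\le M^2\min(1,S\mu)$. So (7) gives
$$\|g_k\|^2\le\|P_j(A)g_0\|^2+\mathcal O(\varepsilon_jQ),\qquad\|g_k-g_0\|\lesssim\sqrt Q,$$
which proves claim 1.

In particular, the product over any complete sub-block has norm at most $1$. Any interval splits into complete sub-blocks and at most $2mj$ single steps, each of norm at most $2S$. This proves claim 3.

**Step 3: Intermediate iterates.** Give a copy of $B_i$ with input $g$ the *energy* $R^{i/2}\|\omega_i(A)g\|$. Apply the expansion above to the slots preceding a given slot. By (8) and (9):

- the first sub-block has at most the energy of its parent;
- each other sub-block has at most $2/R$ times that energy;
- at each main step, $h_t\|A^{1/2}g_t\|$ is at most twice that energy.

Since $2m\le R$, the total energy at most doubles from one level to the next. Therefore
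$$V:=\sum_th_t\|A^{1/2}g_t\|\lesssim2^j\sqrt{SQ}.$$

Let $\Pi$ project onto the eigenspaces of $A$ with eigenvalue at most $1/h_t$. Summing the updates gives $\|\Pi(g_t-g_0)\|\le2V/\sqrt{h_t}$. Moreover,
$$\|(I-\Pi)g_t\|\le\sqrt{h_t}\|A^{1/2}g_t\|\le V/\sqrt{h_t},\qquad\|(I-\Pi)g_0\|\le\sqrt Q.$$
Thus $\|g_t-g_0\|\lesssim2^j\sqrt{SQ/h_t}$. Finally,
$$\sum_t\sqrt{h_t}\le\sum_{i\le j}m(m+1)^{j-i}R^{i/2}\lesssim(m+1)^j,$$
and claim 2 follows from $2(m+1)\le R^{1/2+\kappa}$. ∎

### Proof of Lemma 2.4

**Stage 1.** Let $z=(2L/\gamma_*)w_*$, so $F(z)\le e^{-2L}$. Throughout the stage, $\gamma^2H_t\le2e^L$. If $\eta_rF(w_r)\le1/2$ for all $r<t$, summing Lemma C.1 gives
$$H_tF(w_t)+\tfrac12\|w_t-z\|^2\le H_te^{-2L}+\tfrac12\|w_0-z\|^2\le1+\frac{9L^2}{2\gamma_*^2}.$$
Since $F(w_t)\le F(w_0)\le2$, we get $(1+\gamma^2H_t)F(w_t)\le5L^2$. So $\eta_tF(w_t)\le1/2$, and the induction continues.

Each step multiplies $1+\gamma^2H_t$ by $1+\gamma^2/(10L^2)$, which bounds the length. At the end, $F\le5L^2e^{-L}$ and $\|w\|\lesssim L/\gamma_*$. All margins are then positive, so $Z\le4F$. It follows that
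$$nZ\le\gamma^{15},\qquad\psi\le\log(nZ)+\langle w,g_*\rangle\lesssim L,\qquad-\log Z\le\log n+\langle w,g_*\rangle\lesssim L.$$

**Self-normalization.** Define $\beta_t$ by $\log(Z_t/Z_{t+1})=\beta_ts_t\gamma_*^2$. Convexity of $\log Z$ and the definition of $\Gamma_t$ give
$$\langle u_{t+1},v_t\rangle\le\beta_t\gamma_*^2\le\langle u_t,v_t\rangle,\qquad\log\frac{\theta_{t+1}}{\theta_t}=\gamma^2h_t\Big(\frac18-\frac{\beta_t\theta_t}\rho\Big).\tag{10}$$
In Stages 2 and 3, $\gamma^2h_t\le D^{-3}$ is small. Hence $\beta_t\ge1/3$ preserves $\theta\le\rho/2$, and $\beta_t\in[1/3,2]$ preserves $\theta\in[\rho/32,\rho/2]$.

**Stage 2.** Initially $\theta_0=Z_0\le\rho/2$. Write $e_t=\|v_t-u_t\|$ and $u_{t+1}=u_t-s_tK_tv_t$, where $0\preceq K_t\preceq I$ is an averaged covariance. If $s_t=\theta_t\le\rho/2$ and $e_t\le\gamma^{15}$, then (10) gives $\beta_t\ge1/3$. So $Z$ decreases and both conditions persist. By Lemma C.1, $F$ does not increase.

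Since $Z_t-Z_{t+1}\gtrsim\gamma^2s_tZ_t$, we have $\sum_ts_te_t\lesssim\gamma^{13}$. Expanding $\|u_{t+1}\|^2$ gives
$$\|u_{t+1}-u_t\|^2\le E_t-E_{t+1}+s_te_t.$$
Thus $E$ is nonincreasing up to a total error $\mathcal O(\gamma^{13})$, and its total variation is at most $1$. Summing Lemma 2.2 over single steps now yields
$$\psi_t+\sum_{r<t}s_r(E_r+E_{r+1})\lesssim L.\tag{11}$$
Using $\theta_t\le1$, (10), and $\langle u_r,v_r\rangle\le\gamma_*^2+2E_r+e_r$, we obtain
$$\gamma^2t/8\le-\log Z_t\le\gamma_*^2\sum_{r<t}s_r+CL.\tag{12}$$

For $t\ge N/100$, this forces $\sum_{r<t}s_r\gtrsim\rho N$. Then (11) gives $E_t\lesssim\gamma_*^2D^{-12}$, and so $\beta_t\le2$.

At $t=\lceil N/100\rceil$, (12) and $s_r\le\rho/2$ give $\log\theta_t\ge-\gamma^2N/200-CL$. From then on, $\log\theta$ rises by at least $\gamma^2/16$ per step while $\theta<\rho/32$. So $\theta$ enters $[\rho/32,\rho/2]$ before time $N$ and stays there. Finally, $nZ_N\le ne^{-\gamma^2N/8}\le e^{-DL}$. ∎

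### Proof of Lemma 2.5

Index time from the start of the block. Let $\mathcal I=\{i:\rho Sb_i\le D^{-3}\}$, and let $K(w)$ be the covariance of the data under $q(w)$ conditioned on $\mathcal I$. Define
$$A=\theta_0K(w_0),\qquad A_t=\theta_t\int_0^1K(w_t+\lambda s_tv_t)\,d\lambda.$$
Let $g_0=u_0$, and define $g_t$ and $Q$ as in Lemma 2.3. Since $q_i\le e^{-c_i}$, the set $\mathcal I$ has probability at least $1/2$ under $q(w_0)$. Therefore
$$Q\le2\|u_0-g_*\|^2+2S\langle g_*,Ag_*\rangle\le4E+4S\theta_0\sum_{i\in\mathcal I}q_ib_i^2\lesssim E.$$

We prove by induction that for every step $t$, we have $(1-D^{-2})A\preceq A_t\preceq(1+D^{-2})A$, and $c_i\ge DL-1$ for $i\notin\mathcal I$ along the step. We carry (1) through the same induction.

Suppose that these statements hold before time $t$. Since $S^\kappa\le D$, Lemma 2.3 applies up to time $t$ after replacing $A_t,A_{t+1},\dots$ by $A$. On earlier steps, both $\|v_r-u_r\|$ and the difference between the full and conditional covariances are $\mathcal O(ne^{-DL})$. Hence
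$$u_{r+1}=(I-h_rA_r)u_r+\mathcal O(Sne^{-DL}).$$
By claim 3 of Lemma 2.3, these errors are amplified by at most $\exp(\mathcal O(\log^2(1/\gamma)))$. So $\|u_r-g_r\|\le\xi^2$ for $r\le t$.

Claim 2 and (2) now give $\|u_r-g_*\|\lesssim\gamma_*D^{-9/2}$ for $r\le t$. By (10), $\beta_r\in[1/3,2]$ for $r<t$. Thus (1) holds at time $t$, and $\|v_r-g_*\|\le\gamma_*/10$ for $r\le t$. Using $\rho\gamma_*\le\gamma$, claim 2 also gives
$$\sum_{r\le t}s_r\|v_r-g_*\|\lesssim\rho DS\cdot\frac{\gamma_*}{D^{11/2}\sqrt S}\le D^{-6}.\tag{13}$$

Step $r$ changes $c_i$ by $s_r(b_i+\langle v_r-g_*,x_i-g_*\rangle)$. By (13), up to the end of step $t$, each $c_i$ with $i\notin\mathcal I$ stays above $DL-1$. Each $c_i$ with $i\in\mathcal I$ moves by $\mathcal O(D^{-3})$. Also, (10) gives $|\log(\theta_t/\theta_0)|\lesssim\gamma^2S\le D^{-3}$. The identity
$$\mathrm{Cov}_q(x)=\tfrac12\sum_{i,i'}q_iq_{i'}(x_i-x_{i'})(x_i-x_{i'})^\top$$
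then puts $A_t$ within a factor $1\pm\mathcal O(D^{-3})$ of $A$. This closes the induction.

All $v_t$ lie within $\gamma_*/10$ of $g_*$, so consecutive gradients have positive inner product. By convexity,
$$F(w_{t+1})-F(w_t)\le-\eta_t\langle\nabla F(w_{t+1}),\nabla F(w_t)\rangle\le0.$$

The bound on $c_i'$ follows from (13). Claim 1 of Lemma 2.3 gives $E'\le E-cQ+\mathcal O(\xi^2)$. This proves (3), and also $Q+\xi\lesssim E-E'+\xi$. Finally, the average $z=\sigma^{-1}\sum_ts_tv_t$ satisfies $\|z-u'\|^2\lesssim D^2Q+\xi$ by claims 1 and 2. Lemma 2.2 applied to the whole block gives (4). ∎

## B Deferred Proofs from Section 3

In each dataset below, $Y_r\ge0$ denotes $\gamma$ times the first coordinate of $w_r$. We use Lemma C.2 to compare it with $y_r$. We also use the following criterion, which follows from $\ell(Y-40)\ge40p(Y)\ge10\ell(Y)$.

**(★)** On a three-point dataset, suppose that all margins are at least $Y-1$ before a step, where $Y\ge0$. If some margin is at most $Y-40$ after the step, then the loss has increased.

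### Proof of Lemma 3.2

Suppose that $t$ is the first index with $s_t>S$, and that $\tau:=\tau_t\le\tau_*$. All runs in this proof start at $0$.

**Step 1: A preliminary bound.** Fix $r\le t$ with $\tau_r\le S$. Take the points $(\gamma,\lambda),(\gamma,\lambda),(\gamma,-\lambda)$, where $\lambda^2=c_1/(1+\tau_r)$. Their margins have the form $Y+z,Y+z,Y-z$. As long as $z\in[0,1/4]$, Lemma C.2 gives
$$z_{k+1}-z_k=\tfrac13\eta_k\lambda^2\big(2p(Y_k+z_k)-p(Y_k-z_k)\big)\asymp\lambda^2s_k.$$
For a small constant $c_1$, this keeps $z$ in $[0,1/4]$ through time $r$. Since $\lambda^2\gtrsim1/S\gg\gamma^2$, step $r$ lowers the third margin by at least $c\lambda^2s_r$. So (★) forces $s_r\lesssim1+\tau_r$.

It follows that $s_r\lesssim1+\tau_r$ for all $r<t$, and that $\tau\gtrsim S$.

**Step 2: Constructing the dataset.** Now let $\lambda=c_0(\tau+\gamma^{-2})^{-1/2}$ for a small constant $c_0$. Considering $\tau\le\gamma^{-2}$ and $\tau>\gamma^{-2}$ separately gives
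$$\lambda^3\tau\gtrsim\Lambda^2/S,\qquad\lambda\tau\ge\lambda^3\tau^2\gtrsim\Lambda^2.\tag{14}$$
For $\beta\in[1,2]$, take
$$x_1=(\gamma,\lambda),\qquad x_2=(\gamma+4\lambda^2/\gamma,\,-\beta\lambda),\qquad x_3=(\gamma,-1/2).$$
Let $a_i$ be the margins, and write $w_r=\sum_i\alpha_i(r)x_i$, with increments $\Delta\alpha_i(r)=\eta_rp(a_i(r))/3$. Then
$$a_3-Y=G+\alpha_3/4,\qquad G:=\tfrac\lambda2(\beta\alpha_2-\alpha_1).$$

For every $i$, we have $\langle x_2,x_i\rangle>0$ and $\langle x_2-x_1,x_i\rangle\ge\lambda^2$. So $a_2$ and $a_2-a_1$ increase along the piecewise linear trajectory. Consequently $\phi=\log(p(a_1)/p(a_2))$ satisfies
$$d\phi\ge(1-p(a_1))\,d(a_2-a_1)\ge(1-p(a_1))\lambda^2\,d\alpha_2.\tag{15}$$
Since $\Delta G(r)=\frac\lambda2\Delta\alpha_2(r)(\beta-e^{\phi_r})$, once $G$ starts decreasing it keeps decreasing.

**Step 3: Trajectory analysis.** Suppose that $\beta=2$ or $G(t)=10\Lambda$. We claim that at all times $r\le t$,
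$$|a_1-Y|,|a_2-Y|\le\tfrac14,\qquad e^{a_3-Y}\ge1+c\tau_r,\qquad\alpha_3\lesssim\Lambda.\tag{16}$$
Assume this before time $r$. For $k<r$, Lemma C.2 gives
$$\Delta\alpha_1(k)\asymp\Delta\alpha_2(k)\asymp s_k,\qquad\Delta\alpha_3(k)\asymp s_ke^{Y_k-a_3(k)}.$$
By Step 1, $\alpha_3(r)\lesssim\sum_{k<r}s_k/(1+\tau_k)\lesssim\Lambda$. The first two offsets in (16) are then $\mathcal O(\lambda^2\tau+\lambda\Lambda)=\mathcal O(c_0^2+\gamma\Lambda)$, which is at most $1/4$.

If $G$ has not decreased up to time $r$, each earlier step raised $e^{a_3-Y}$ by at least $e^{a_3-Y}\Delta\alpha_3/4\gtrsim s_k$. This case always applies when $\beta=2$, because $\phi\le1/2<\log2$. Otherwise $G(r)\ge G(t)=10\Lambda$, so $e^{a_3-Y}\ge\gamma^{-10}$. This proves (16).

For $\beta=2$, we get $G(t)\gtrsim\lambda\tau\gtrsim\Lambda^2$. For $\beta=1$, we have $G(t)\le0$, since $\phi\ge0$. By continuity, we can choose $\beta$ with $G(t)=10\Lambda$.

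**Step 4: The loss increases.** For this $\beta$, (15) and (16) give $\phi_t-\phi_r\gtrsim\lambda^2(\alpha_2(t)-\alpha_2(r))$. Therefore
$$\alpha_2(t)(e^{\phi_t}-\beta)=\sum_{r<t}\Delta\alpha_2(r)(e^{\phi_t}-e^{\phi_r})-\frac{20\Lambda}\lambda\ge c\lambda^2\alpha_2(t)^2-\frac{20\Lambda}\lambda.$$
Since $\alpha_2(t)\asymp\tau$, (14) yields $e^{\phi_t}-\beta\gtrsim\lambda^2\tau$. So step $t$ changes $a_3$ by
$$\Delta Y+\Delta G+\Delta\alpha_3/4\le s_t\big(C\gamma^2-c\lambda^3\tau+C\gamma^{10}\big)\le-c'\Lambda^2,$$
where we used (14) and $s_t>S$. Before the step, $a_3\le Y+\mathcal O(\Lambda)$. By (★) the loss increases, which is a contradiction. ∎

### Proof of Lemma 3.3

Put $\theta_r=\eta_r\ell''(y_r)\in[s_r/2,s_r]$, $\zeta=\Lambda^{-4}$ and $W=S\Lambda^3$. Define
$$U_r(\mu)=\sum_{k<r}\log|1-\theta_k\mu|,\qquad\Theta(x)=\begin{cases}31\Lambda,&|1-x|\le4\zeta,\\ 2\zeta x/|1-x|,&\text{otherwise}.\end{cases}$$

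**Step 1: Descent limits amplification.** Let $\mu\in[1/S,1/2]$ satisfy $|1-\theta_r\mu|\ge\gamma^{10}$ for all $r<t$. We claim that
$$U_t(\mu)\le93\Lambda\tau_t/W+\sum_{r<t}\Theta(\theta_r\mu).\tag{17}$$

Take the two points $(\gamma,\pm\sqrt\mu)$ and $w_0=(0,z_0/\sqrt\mu)$. Their margins are $Y_r\pm z_r$. By the mean value theorem,
$$z_{r+1}=z_r\big(1-\theta_r\mu(1+\xi_r)\big),\qquad|\log(1+\xi_r)|\le|z_r|+|Y_r-y_r|.\tag{18}$$
If $|z_k|\le1$ for all $k<r$, Lemma C.2 gives $|Y_r-y_r|\lesssim\gamma^2\sum_{k<r}s_k|z_k|$.

Call step $r$ *critical* if $|1-\theta_r\mu|\le4\zeta$. Split $[0,t)$ into intervals, ending an interval after each critical step and whenever its sum of $s_r$ exceeds $W/2$. Each interval has sum at most $W$. The number of intervals is at most $3\tau_t/W$ plus the number of critical steps.

Let $M_r=\max_{k\le r}U_k\ge0$. For each interval $[a,b)$, we use a separate run with $z_0=\gamma^{30}e^{-M_a}$. Note that $\|w_0\|\le\gamma^{29}$.

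Up to time $a$, $|z_r|$ is within a factor $2$ of $z_0e^{U_r}$. Indeed, while this holds we have $|z_r|\le2\gamma^{30}$ and $|\xi_r|\lesssim\gamma^{27}$. Each of the at most $\gamma^{-3}$ factors in (18) then has relative error $\mathcal O(\gamma^{17})$.

For $a\le r\le b$, descent gives
$$\ell(Y_r)\big(1+c\min(z_r^2,1)\big)\le F(w_r)\le F(w_a)\le\ell(Y_r)e^{Y_r-Y_a+|z_a|}.$$
By induction and Lemma C.2, $Y_r-Y_a\lesssim\gamma^2W$ and $|z_r|\lesssim\gamma\sqrt W=\Lambda^{-9/2}$. In particular, $|\xi_r|\le\zeta$.

A noncritical step therefore changes $\log|z|$ by at least $\log|1-\theta_r\mu|-\Theta(\theta_r\mu)$. Only the last step of the interval can be critical, and such a step decreases $U$. Since $|z_r|\le1$, we conclude that
$$M_b\le M_a+31\Lambda+\sum_{\text{noncritical }r\in[a,b)}\Theta(\theta_r\mu).$$
Summing over the intervals proves (17).

**Step 2: Averaging over curvatures.** Let $\alpha=\frac12-\frac1\Lambda$. We use the classical integral
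$$\int_0^\infty\log|1-x|\,x^{-1-\alpha}\,dx=\frac\pi\alpha\cot(\pi\alpha)\asymp\frac1\Lambda.$$
It gives $\int_0^\infty U_t(\mu)\mu^{-1-\alpha}d\mu\asymp\Lambda^{-1}\sum_r\theta_r^\alpha$. We now bound this integral from above.

- For $\mu<1/S$, we have $U_t\le0$.
- For $\mu>1/2$, the bound $U_t\le t\log(1+S\mu)$ gives a contribution $\mathcal O(t\Lambda)$.
- The values excluded in Step 1 have measure $\mathcal O(t\gamma^{10}S^\alpha)\le1$ under $\mu^{-1-\alpha}d\mu$, so they also contribute $\mathcal O(t\Lambda)$.
- Elsewhere we use (17), together with $\int_0^\infty\Theta(x)x^{-1-\alpha}dx\lesssim\zeta\Lambda=\Lambda^{-3}$.

Altogether,
$$\Lambda^{-1}\sum_r\theta_r^\alpha\lesssim t\Lambda+\Lambda^{-2}S^{\alpha-1}\tau_t+\Lambda^{-3}\sum_r\theta_r^\alpha.$$
Since $\sum_r\theta_r^\alpha\ge S^{\alpha-1}\tau_t/2$, the left side absorbs the last two terms. Finally, $S^{\alpha-1}\ge e^{-2}S^{-1/2}$, so $t\gtrsim\tau_t/(\Lambda^2\sqrt S)$. ∎

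## C Auxiliary Lemmas

The first lemma is the standard local descent estimate; see Wu et al. (2024).

**Lemma C.1.** *If $\eta F(w)\le1/2$ and $w'=w-\eta\nabla F(w)$, then $F(w')\le F(w)$. Moreover, for every $z$,*
$$\|w'-z\|^2\le\|w-z\|^2-2\eta(F(w')-F(z)).$$

*Proof.* Since $\|\nabla F\|\le F$, the step has length at most $1/2$. Along it, $\|\nabla^2F\|\le e^{1/2}F(w)\le1/\eta$. Hence $F(w')\le F(w)-\frac\eta2\|\nabla F(w)\|^2$. Expand $\|w'-z\|^2$ and use convexity. ∎

**Lemma C.2.** *In the notation of Section 3, suppose that $s_r\le S$ for all $r<t$. Let $Y_0=0$ and $Y_{r+1}=Y_r+\gamma^2\eta_rp(Y_r)m_r$, with $m_r\in[1/5,4]$ for $r<t$. Then $\eta_rp(Y_r)\asymp s_r$ for $r\le t$, and*
$$|Y_t-y_t|\lesssim\gamma^2\sum_{r<t}s_r|m_r-1|.$$

*Proof.* The function $\Psi(y)=y+e^y$ satisfies $\Psi'=1/p$, and $\Psi\asymp1/p$ on $[0,\infty)$. A step with $Y_{r+1}-Y_r\le1/2$ raises $\Psi$ by between $\gamma^2\eta_r/5$ and $8\gamma^2\eta_r$. The same holds for $y_r$. By induction,
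$$\Psi(Y_r)\asymp1+\gamma^2H_r\asymp\Psi(y_r),$$
since this relation makes the next increment $\mathcal O(\gamma^2S)\le1/2$. This proves the first claim.

The map $y\mapsto y+\gamma^2\eta_rp(y)$ consequently has derivative in $[0,1]$ between $y_r$ and $Y_r$. So each step adds at most $\mathcal O(\gamma^2s_r|m_r-1|)$ to their distance. ∎
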